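# Slope Estimation in Multiple Linear Regression with an Arbitrary Design and Arbitrary I.I.D. Errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this article, we construct an estimator and a confidence polyhedron for the $p$ slopes of a linear model with $n$ observations, assuming only that the design has full rank and the errors are i.i.d. Both are equivariant, are computable in polynomial time, and use no knowledge of the error distribution $F$. With errors in fitted differences measured by a bounded Hellinger-type modulus of $F$, we show that the risk is $O(p\log^2 n)$ for every design and every $F$. For continuous $F$, the minimax risk over distributions with a comparable modulus is at least of order $p$, on every design. If $F$ satisfies the Csörgő–Révész condition, as log-concave and Student distributions do, knowing $F$ improves the risk by at most a factor of order $\log^3 n$. If $F$ has an atom of mass $\omega$ and the design is in general position, the slopes are recovered exactly with probability at least $1-1/n$ once $n\ge Cp\log n/\omega^2$. Additionally, the procedure can be tuned to tolerate $m\ge\log n$ corrupted responses, with risk $O(pm\log n)$.

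*AMS subject classification:* primary 62G05; secondary 62G15, 62G35, 62J05.

*Key words:* adaptive estimation; leverage; minimax risk; regression quantile; robustness; super-efficiency.

## 1 Introduction

The slope estimator of Theil (1950) and Sen (1968) for a simple linear regression asks very little of the data. The errors need neither moments nor symmetry, and the accompanying confidence interval is valid for any design. Peng, Wang and Wang (2008) showed that it is super-efficient when the error distribution is discontinuous. Dang, Peng, Wang and Zhang (2008) extended it to multiple regression through spatial medians of least squares fits to subsamples. They asked whether symmetry can be dispensed with and whether super-efficiency survives. Their answers are asymptotic with $p$ fixed, and their super-efficiency theorem assumes symmetric errors. The sample size needed for exact recovery was studied by simulation.

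Behind these questions lies a more general one. Can a single computable estimator be nearly as accurate as the problem allows, whatever the design and the error distribution? Later work has relaxed the assumptions on one side or the other.

On the side of the errors, Bickel (1982) obtained asymptotically efficient slopes under finite Fisher information, and Feng, Kao, Xu and Samworth (2024) learned the best convex loss. Adaptation to rates faster than $n^{-1/2}$ was studied by Kao, Xu and Zhang (2024) and Compton and Valiant (2025), and in regression with symmetric log-concave errors by Compton and Schramm (2026). For errors of which only a small fraction is bounded, d'Orsi, Novikov and Steurer (2021) obtained the optimal rate when the column space of the design contains no approximately sparse vector.

On the side of the design, Mourtada, Vaškevičius and Zhivotovskiy (2022) allow any covariate distribution but bound the conditional second moment of the response. The $\rho$-estimators of Baraud, Birgé and Sart (2017) have Hellinger guarantees for any design, but need a model for the error density and come with no polynomial-time algorithm. Diakonikolas, Park and Tzamos (2021) recover the slopes exactly for very general designs and a stronger type of noise. They need more than half of the responses to be exact, and a sample size cubic in $p$.

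We remove both kinds of assumption at once. Theorem 1 gives a finite-sample bound for every design and every $F$, together with a distribution-free confidence set. Up to logarithms and in truncated prediction loss, this one bound yields the least squares rate without moments and the rate $p/n$ for uniform errors. It also yields exact recovery for errors with an atom, with a sample size nearly linear in $p$. Theorem 4 shows that the bound is optimal up to logarithms on each individual design, in the two senses stated in the abstract. We know of no earlier polynomial-time estimator with such a guarantee. We do not remove the logarithms, and we claim optimality relative to a known $F$ only under the Csörgő–Révész condition.

The estimator is not a median of least squares fits, and it borrows several tools. Reweighting a few rows to make all leverages small is due to Cohen *et al.* (2015), and is related to the radial isotropic position used by Hardt and Moitra (2013). Averaged regression quantiles go back to Bassett and Koenker (1982). Our use of the contraction principle follows Talagrand (1990), and intersecting confidence sets over scales is in the spirit of Lepski (1990). The main new step is Lemma 3: for any $F$, averaged regression quantiles bracket the error quantiles as soon as the leverages are small.

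The article is organized as follows. Section 2 defines the estimator and Section 3 treats its existence and uniqueness. Section 4 proves the main bound and super-efficiency. Section 5 concerns optimality and asymptotic normality. Sections 6 and 7 discuss robustness and computation. The remaining proofs are in the appendix.

## 2 The Proposed Estimator

In this section, we define the loss and then the procedure. Consider the model

$$Y_i=\alpha+x_i^\top\beta+\epsilon_i,\qquad i=1,\dots,n, \tag{1}$$

where $x_i\in\mathbb R^p$ are fixed, $p\ge1$, the vectors $z_i=(1,x_i^\top)^\top$ span $\mathbb R^{p+1}$, and the $\epsilon_i$ are i.i.d. with distribution function $F$. The letters $c,C$ denote positive absolute constants that may change from line to line.

**The loss.** Put $A(u)=\arcsin\sqrt u$ and define the *modulus* of $F$ by

$$h(t)=h_F(t)=\sup_x\,\{A(F(x+|t|))-A(F(x))\}.$$

Up to constants, this is the largest Hellinger distance between $F$ and its shift by $t$ that remains when an observation is reduced to the indicator of a half-line. The function $h$ is subadditive and nondecreasing in $|t|$, with $h(0)=0$ and $h(\infty)=\pi/2$. It is unchanged when $F$ is shifted. Subadditivity gives

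$$h(t)\ge\tfrac12h(s)\min(1,|t|/s),\qquad s>0. \tag{2}$$

For standard normal or Cauchy errors $h(t)\asymp\min(1,|t|)$, while for standard uniform errors $h(t)^2\asymp\min(1,|t|)$. Like the Theil–Sen estimator, the loss is built from pairwise differences:

$$L_F(b,\beta)=\frac1n\sum_{i<l}h_F\big((x_i-x_l)^\top(b-\beta)\big)^2 .$$

For normal errors it is a truncated version of $\|b-\beta\|_X^2$, where

$$\|v\|_X^2=\frac1n\sum_{i<l}\{(x_i-x_l)^\top v\}^2=\min_{a}\sum_i(x_i^\top v-a)^2 .$$

Some truncation is needed, since an observation of leverage one cannot be fitted more accurately than its own error, which may have no moments.

**The procedure.** Fix an integer $m\ge\log n$; the default is $m=\lceil\log n\rceil$. Let $C_0$ be the absolute integer of Lemma 2. For a power of two $J\ge16$ put

$$\lambda=\frac1{C_0mJ^2},\qquad r=\frac{p+1}\lambda,\qquad \tau_j=\frac{j^2}{j^2+(J-j)^2},\quad 0\le j\le J .$$

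Call $J$ a *level* if $20r<n$. At each level, carry out four steps.

*Step 1.* From the design alone, compute weights $w_i\in[0,1]$ as in Lemma 1. The matrix with rows $w_iz_i^\top$ then has all leverages at most $\lambda$, and $I=\{i:w_i=1\}$ omits at most $8r$ indices. Put $\bar x=\sum w_ix_i/\sum w_i$.

*Step 2.* Let $\rho_\tau(u)=\tau u_++(1-\tau)u_-$ be the check loss of Koenker and Bassett (1978). For $1\le j\le J-1$, minimize

$$\sum_iw_i\,\rho_{\tau_j}\big(Y_i-a-(x_i-\bar x)^\top b\big)$$

over $(a,b)$, and keep only the intercept $a_j$. Apart from a constant, this objective depends on $\tau_j$ only through $-\tau_ja\sum w_i$. Hence $a_j$ is nondecreasing in $j$.

*Step 3.* Choose $k\in\{4,\dots,J-4\}$ to minimize $a_{k+3}-a_{k-3}$. Put

$$\sigma=a_{k+3}-a_{k-3},\qquad \hat a=(a_{k+3}+a_{k-3})/2 .$$

*Step 4.* Let $H_\sigma$ be the Huber loss, equal to $u^2/(4\sigma)$ for $|u|\le2\sigma$ and to $|u|-\sigma$ otherwise, with $H_0(u)=|u|$. Holding the intercept at $\hat a$, let $\hat b$ minimize $\sum_iw_iH_\sigma(Y_i-\hat a-(x_i-\bar x)^\top b)$. Put

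$$\mathcal C_J=\Big\{b:\ \sum_{i\in I}\big(|(x_i-\bar x)^\top(b-\hat b)|-2\sigma\big)_+\le2\sigma r\Big\}.$$

The confidence set $\mathcal C$ is the intersection of the $\mathcal C_J$ over all levels. If there is no level or the intersection is empty, we set $\mathcal C=\mathbb R^p$. The estimator $\hat\beta$ is the point of $\mathcal C$ nearest in $\|\cdot\|_X$ to a preliminary estimator $\tilde\beta$. Any $\tilde\beta$ may be used; the default is least squares.

## 3 Existence and Uniqueness

In this section, we show that the weights exist for every design. Existence is due to Cohen *et al.* (2015). We give a finite construction in order to bound the running time.

**Lemma 1.** *At every level, weights as in Step 1 exist. They can be chosen invariant under nonsingular affine maps of the covariates, and computed in polynomial time for a rational design.*

**Proof.** Put $K=4/\lambda$, and let $\operatorname{rk}S$ be the rank of $\{z_i:i\in S\}$. Let $S$ be the largest maximizer of the supermodular function $|S|-K\operatorname{rk}S$, which can be found in polynomial time. Comparison with the full index set gives $n-|S|\le K(p+1)=4r$. Comparison with subsets gives

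$$|T|\ge K\{\operatorname{rk}S-\operatorname{rk}(S\setminus T)\},\qquad T\subset S .$$

By the base packing theorem of Edmonds (1965), this condition means that $S$ contains $K$ disjoint bases of its span.

Start with $w_i=1$ on $S$ and $w_i=0$ elsewhere. As long as some row has leverage $\ell>\lambda$, halve the weight of the first such row. Its leverage becomes $\ell/(4-3\ell)>\lambda/4$, and no other leverage decreases. The leverages sum to at most $p+1$, so at most $4r$ rows are ever halved.

It remains to bound the number $N$ of halvings. Retain $\operatorname{rk}S$ columns that are independent on $S$, and let $d_N$ be the determinant of $\sum w_i^2z_iz_i^\top$ in these columns. A halving multiplies it by $1-3\ell/4$, so $d_N\le d_0e^{-3N\lambda/4}$. One of the $K$ disjoint bases has received at most $N/K$ halvings. The Cauchy–Binet formula therefore gives $d_N\ge d_*4^{-N/K}$, where $d_*$ is the least squared determinant of a basis. Hence $N\le3\lambda^{-1}\log(d_0/d_*)$, which is polynomial in the input length. Ranks and leverages are affine invariant, and so are the weights. □

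**Remark 1.** In Steps 2 and 4 we take the minimizer with the least sum of squared residuals, and in Step 3 the least minimizing index. Then $\mathcal C$ is uniquely defined. It is equivariant under addition of an affine function of $x_i$ to $Y_i$, under positive scaling of the responses, and under nonsingular affine maps of the covariates. So is $\hat\beta$ whenever $\tilde\beta$ is. The proofs of Lemmas 1–4 and Theorem 1 hold for any tie-breaking rule and do not use full rank.

## 4 Finite-Sample Consistency

In this section, we state the main theorem and prove it through three lemmas. Rates of convergence and super-efficiency follow.

**Theorem 1.** *For every design, every $F$ and every integer $m\ge\log n$, there is an event of probability at least $1-e^{-m}$ on which the following holds, even if up to $m$ responses are replaced by arbitrary values after the sample is seen.*

*(i) $\beta\in\mathcal C$.*

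*(ii) Let $b\in\mathcal C$, put $v_i=x_i^\top(b-\beta)$, and let $\bar v$ be a median of the $v_i$. Then*

$$\#\{i:\ h(v_i-\bar v)>t\}\le Cpm/t^2\qquad\text{for all }t>0, \tag{3}$$

*and*

$$L_F(b,\beta)\le2\sum_ih(v_i-\bar v)^2\le Cpm\log n. \tag{4}$$

Since $L_F\le Cn$ always, $\mathbb EL_F(\hat\beta,\beta)\le Cpm\log n$. For the default $m$ this is $Cp\log^2n$.

**Notation for the proof.** Fix a level. Let $O$ be the set of corrupted indices and put $e_i=Y_i-(x_i-\bar x)^\top\beta$. After shifting $F$ by $\alpha+\bar x^\top\beta$, we have $e_i=F^{-1}(U_i)$ for $i\notin O$. Here $U_1,\dots,U_n$ are independent uniform variables, the same at all levels. Put

$$q_j=F^{-1}(\tau_j),\qquad \Delta_j=\tau_j-\tau_{j-1},\qquad G_j=\{i:\tau_{j-1}<U_i\le\tau_j\},\qquad D(t)=\frac{\sqrt{t(1-t)}}J+\frac1{J^2}.$$

As $A(\tau_j)=\arctan\{j/(J-j)\}$, the interval $[A(\tau_{j-1}),A(\tau_j)]$ has length between $1/J$ and $2/J$. The number $\Delta_j$ is the integral of the concave function $\sin2\theta$ over this interval, so it is at least $1/(2J)$ times the maximum of $\sin 2\theta$ there. Also $\sqrt{t(1-t)}=\frac12\sin2A(t)$ is a 1-Lipschitz function of $A(t)$. It follows that

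$$\Delta_j\ge\frac1{4J^2},\qquad D(t)\le5(1+M)\Delta_j\ \text{ if $A(t)$ is within $M/J$ of that interval.} \tag{5}$$

Let $\mathcal V=\{(w_iz_i^\top\theta)_{i\le n}:\theta\in\mathbb R^{p+1}\}$, let $P$ be the orthogonal projection onto $\mathcal V$, and let $\ell_i=P_{ii}\le\lambda$. Define

$$\phi(x)=\min(x^2,|x|),\qquad\Phi(u)=\sum_i\phi(u_i),\qquad N(u)=\sum_i\sqrt{\ell_i/\lambda}\,|u_i| .$$

Applying the Cauchy–Schwarz inequality to the coordinates with $|u_i|\le1$, and using $\sum\ell_i/\lambda\le r$, we get

$$N(u)\le\|u\|_1,\qquad N(u)\le2r\ \text{ if }\Phi(u)\le r. \tag{6}$$

All the probability is contained in the next lemma, which is proved in the appendix. Put $\eta=10^{-4}$.

**Lemma 2.** *If $C_0$ is a large enough absolute integer, then with probability at least $1-e^{-m}$ the following hold at every level.*

*(a) If $t\in[0,1]$ and $s\in\{0,1\}^n$ differs from $(\mathbf 1\{U_i\le t\})_i$ in at most $m$ coordinates, then*
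$$\Big|\sum_i(s_i-t)u_i\Big|\le\eta D(t)N(u),\qquad u\in\mathcal V .$$

*(b) If $1\le j\le J$, $|O|\le m$, $u\in\mathcal V$, $\Phi(u)\le r$, and $g(x)$ is either $x_+$ or $\phi(x_+)$, then*
$$\sum_{i\in G_j\setminus O}g(u_i)\ge\Delta_j\Big(\sum_ig(u_i)-\eta r\Big).$$

We work on this event from now on. Since $\Phi(u)\le\|u\|_1$, rescaling $\pm u$ in (b) gives

$$\sum_{i\in G_j\setminus O}(u_i)_\pm\ge\Delta_j\big(\|u_\pm\|_1-\eta\|u\|_1\big),\qquad u\in\mathcal V. \tag{7}$$

**Lemma 3.** *We have $a_j\ge q_{j-2}$ for $3\le j\le J-1$, and $a_j\le q_{j+2}$ for $1\le j\le J-3$.*

**Proof.** Let $f_i$ be the $i$th fitted value in Step 2 at $\tau_j$, minus $(x_i-\bar x)^\top\beta$. The weighted mean of the $f_i$ is $a_j$. Put $g_i(t)=\rho_{\tau_j}(e_i-t)$. Let $s_i=\mathbf 1\{U_i\le\tau_{j-1}\}$ for $i\notin O$, and $s_i=\mathbf 1\{e_i\le q_{j-1}\}$ for $i\in O$.

Then $s_i-\tau_j$ is a subgradient of $g_i$ at $q_{j-1}$. For $i\in G_{j-1}\setminus O$, the function $g_i$ exceeds the corresponding tangent line by $(e_i-t)_+\ge(q_{j-2}-t)_+$. Put $u_i=w_i(f_i-q_{j-2})$, so that $u\in\mathcal V$. Comparing the minimizer with $(a,b)=(q_{j-1},\beta)$ gives

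$$0\ge\sum_i(s_i-\tau_j)u_i-(q_{j-1}-q_{j-2})\sum_i(s_i-\tau_j)w_i+\sum_{i\in G_{j-1}\setminus O}(u_i)_- .$$

Write $s_i-\tau_j=(s_i-\tau_{j-1})-\Delta_j$. By (5), $D(\tau_{j-1})\le5\min(\Delta_{j-1},\Delta_j)$. Since $w\in\mathcal V$, Lemma 2(a) gives $\sum(s_i-\tau_j)w_i\le0$, so the middle term can be dropped. Lemma 2(a), (6) and (7) now yield

$$0\ge-\Delta_j\sum_iu_i+\Delta_{j-1}\big(\|u_-\|_1-6\eta\|u\|_1\big).$$

If $\sum u_i<0$, then $\|u_-\|_1>\|u\|_1/2$ and the right side is positive. Hence $\sum u_i\ge0$, that is, $a_j\ge q_{j-2}$.

For the upper bound, take tangents at $q_{j+1}$, define $s$ from $\tau_{j+1}$ and $q_{j+1}$, and put $u_i=w_i(f_i-q_{j+2})$. On $G_{j+2}\setminus O$ the excess over the tangent is $(t-e_i)_+\ge(t-q_{j+2})_+$. The same steps give

$$0\ge\Delta_{j+1}\sum_iu_i+\Delta_{j+2}\big(\|u_+\|_1-6\eta\|u\|_1\big),$$

which forces $\sum u_i\le0$. □

Lemma 3 has two consequences for Step 3:

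$$[q_{k-1},q_{k+1}]\subset[\hat a-\sigma/2,\ \hat a+\sigma/2],\qquad h(\sigma)\le22/J. \tag{8}$$

The first is immediate. For the second we may assume $\sigma>0$. Minimality gives $\sigma\le q_{j+5}-q_{j-5}$ for $6\le j\le J-6$. So an interval $(x,x+\sigma]$ contains $q_j$ for at most ten indices $1\le j\le J-1$. Since $q_j\in(x,x+\sigma]$ exactly when $F(x)<\tau_j\le F(x+\sigma)$, eleven cells of the grid cover $[F(x),F(x+\sigma)]$.

**Lemma 4.** *The estimate of Step 4 satisfies*

$$\sum_{i\in I}\big(|(x_i-\bar x)^\top(\hat b-\beta)|-\sigma\big)_+\le\sigma r. \tag{9}$$

**Proof.** For a candidate $b$, put $d_i=(x_i-\bar x)^\top(b-\beta)$ and $u_i=w_id_i$. Then $u\in\mathcal V$ and $\sum u_i=0$. Let $\psi_i$ be a subgradient of $H_\sigma$ at $e_i-\hat a$. The objective at $b$ minus its value at $\beta$ equals

$$Q(u)=-\sum_i\psi_iu_i+\sum_iw_iR_i(d_i),$$

with remainders $R_i\ge0$. Let $\hat u$ correspond to $\hat b$. By convexity, $Q(t\hat u)\le0$ for $0\le t\le1$. Put $\Delta=\min(\Delta_k,\Delta_{k+1})$.

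Suppose first that $\sigma>0$. Then

$$\psi_i=1-\frac1{2\sigma}\int_{\hat a-2\sigma}^{\hat a+2\sigma}\mathbf 1\{e_i\le x\}\,dx .$$

By (8), $F(\hat a-2\sigma)\le\tau_k\le F(\hat a+2\sigma)$. On the range of integration, therefore, $|A(F(x))-A(\tau_k)|\le h(4\sigma)\le88/J$, and (5) gives $D(F(x))\le445\Delta$. Because $\sum u_i=0$, we may subtract $F(x)$ from each indicator. Lemma 2(a) then gives

$$\Big|\sum_i\psi_iu_i\Big|\le890\,\eta\Delta N(u). \tag{10}$$

For $i\in(G_k\cup G_{k+1})\setminus O$ we have $|e_i-\hat a|\le\sigma$, whence $R_i(d)\ge(\sigma/4)\phi(d/\sigma)$. Also $w\phi(x)\ge\phi(wx)$ for $0\le w\le1$. Thus

$$\sum_iw_iR_i(d_i)\ge\frac\sigma4\Big\{\sum_{i\in G_{k+1}\setminus O}\phi\big((u_i)_+/\sigma\big)+\sum_{i\in G_k\setminus O}\phi\big((u_i)_-/\sigma\big)\Big\}. \tag{11}$$

If $\Phi(\hat u/\sigma)>r$, choose $u=t\hat u$ with $0<t<1$ and $\Phi(u/\sigma)=r$. The two sums in (11) are nonnegative, so Lemma 2(b) holds for both with the common factor $\Delta$. Together with (6) and (10), this gives

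$$Q(u)\ge\sigma\Delta r\,\{(1-2\eta)/4-1780\eta\}>0,$$

a contradiction. So $\Phi(\hat u/\sigma)\le r$, and (9) follows from $(|x|-1)_+\le\phi(x)$.

Suppose now that $\sigma=0$. Then $e_i=\hat a$ on $(G_k\cup G_{k+1})\setminus O$. Take $\psi_i=1-2s_i$, where $s_i=\mathbf 1\{U_i\le\tau_k\}$ off $O$ and $s_i=\mathbf 1\{e_i\le\hat a\}$ on $O$. Lemma 2(a) again gives (10). Moreover $R_i(d)=2d_+$ on $G_{k+1}\setminus O$ and $R_i(d)=2d_-$ on $G_k\setminus O$. So (11) holds with any $\sigma'>0$ in place of $\sigma$. The preceding argument gives $\Phi(\hat u/\sigma')\le r$ for all $\sigma'>0$. Hence $\hat u=0$, which proves (9). □

**Proof of Theorem 1.** Part (i) follows from (9).

Let $b\in\mathcal C$ and fix a level. At most $r$ indices in $I$ have $|(x_i-\bar x)^\top(b-\hat b)|>4\sigma$. By (9), at most $r$ have $|(x_i-\bar x)^\top(\hat b-\beta)|>2\sigma$. So all but $10r<n/2$ of the $v_i$ lie in one interval of length $12\sigma$, which must contain $\bar v$. By (8),

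$$\#\{i:\ h(v_i-\bar v)>264/J\}\le10r .$$

Given $0<t<\pi/2$, let $J$ be the least power of two that is at least $264/t$. If $J$ is a level, the count in (3) is at most $10r$. If not, it is at most $n\le20r$. Since $r\le Cpm/t^2$, this proves (3).

The first inequality in (4) follows from subadditivity. For the second,

$$\sum_ih(v_i-\bar v)^2\le\int_0^{\pi/2}2t\min(n,Cpm/t^2)\,dt\le Cpm\log n .\qquad□$$

Some special cases are collected below.

**Corollary 1.** *On the event of Theorem 1, every $b\in\mathcal C$ satisfies the following.*

*(1) If some interval of length $s>0$ has $F$-probability at least $\omega$, then*
$$\sum_i\min\{s^2,(v_i-\bar v)^2\}\le Cs^2pm\log n/\omega^2 .$$

*(2) If $F(a)=0$ and $F(a+t)\ge(t/s)^\nu$ for $0\le t\le s$, where $\nu>0$, then*
$$\sum_i\min(1,|v_i-\bar v|/s)^\nu\le Cpm\log n .$$

*(3) If, for every unit vector $v$ and every real $a$, at least $n/4$ design points have $|x_i^\top v-a|\ge1$, then*
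$$h(\|b-\beta\|)\le C\sqrt{pm/n}.$$

**Proof.** In (1), $A'\ge1$ gives $h(2s)\ge\omega$; apply (2) and (4). In (2), $A(u)\ge\sqrt u$ gives $h(t)^2\ge\min(1,|t|/s)^\nu$; apply (4). In (3), at least $n/4$ indices have $|v_i-\bar v|\ge\|b-\beta\|$; apply (3). □

Part (1) applies to every $F$ with $\omega=1/2$ and a suitable $s$. It is the least squares rate, up to logarithms, with no condition on moments or on the design. Under the design condition of part (3), uniform errors give $\|\hat\beta-\beta\|=O(p\log n/n)$ for the default $m$, once $n\ge Cp\log n$.

**Corollary 2.** *Let the covariates be i.i.d. from any distribution and independent of the errors, and let $X,X'$ be two further copies. With probability at least $1-2e^{-m}$,*

$$\sup_{b\in\mathcal C}\ \mathbb E_{X,X'}\,h\big((X-X')^\top(b-\beta)\big)^2\le Cpm\log n/n .$$

**Proof.** The sets $B=\{x:h(x^\top v-a)>t\}$ are complements of slabs, and form a class of VC dimension at most $Cp$. By the relative Vapnik–Chervonenkis inequality (Boucheron, Bousquet and Lugosi, 2005, Section 5), with probability at least $1-e^{-m}$ all of them satisfy

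$$\mathbb P(X\in B)\le\frac2n\#\{i:x_i\in B\}+\frac{C(p\log n+m)}n .$$

Combine this with (3), applied conditionally on the design, and integrate over $t$ as before. □

**Super-efficiency.** The next result gives a sample size at which the estimator equals the parameter.

**Theorem 2.** *Suppose $F$ has an atom of mass $\omega$, and every affine hyperplane misses more than $Cpm/\omega^2$ design points. Then $\mathcal C=\{\beta\}$ on the event of Theorem 1. In particular, if no $p+1$ design points lie on a hyperplane and $n\ge Cpm/\omega^2$, then*
$$\mathbb P(\hat\beta=\beta)\ge1-e^{-m}.$$
*If the atom is an endpoint of the support of $F$, then $\omega^2$ may be replaced by $\omega$.*

**Proof.** For $t\ne0$ we have $h(t)\ge\omega$, and $h(t)\ge\sqrt\omega$ for an atom at an endpoint. If $b\ne\beta$, the points with $v_i=\bar v$ lie on a hyperplane. Then (3) fails with $t=\omega/2$, or $t=\sqrt\omega/2$, so $b\notin\mathcal C$. □

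**Remark 2.** Diakonikolas *et al.* (2025) give statistical query evidence that a quadratic dependence on $1/\omega$ is unavoidable for efficient algorithms, even with a normal design.

## 5 Optimality and Asymptotic Normality

In this section, we first give a lower bound that holds on every design. We apply it to Theorem 1, and then turn to the classical asymptotic regime. The proofs of Theorems 3 and 4 are in the appendix.

**Theorem 3.** *Let $F=\sum_j\mu_jF_j$ be a countable mixture in which $F_j$ has Fisher information for location at most $\sigma_j^{-2}<\infty$. Put $\gamma(t)=\sum_j\mu_j\min(1,t^2/\sigma_j^2)$. For every design of full rank and every estimator $T$,*

$$\sup_{\alpha,\beta}\ \mathbb E\,\frac1n\sum_{i<l}\gamma\big((x_i-x_l)^\top(T-\beta)\big)\ge\frac p{64}.$$

The mixture itself may have infinite information. We use the following condition of Csörgő and Révész (1978).

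**Assumption CR.** $F$ has a density $f$ that is positive and locally Lipschitz on an open interval and zero elsewhere, and $F(1-F)|f'|\le\kappa f^2$ almost everywhere on that interval.

Every log-concave density satisfies this with $\kappa=1$, because $F$ and $1-F$ are then log-concave. The Student, Pareto, gamma and beta distributions satisfy it with $\kappa$ depending on their shape parameters.

For a given design, let

$$\mathcal R(F)=\inf_T\sup_{\alpha,\beta}\mathbb EL_F(T,\beta)$$

be the minimax risk when $F$ is known.

**Theorem 4.** *(a) Under Assumption CR, $\mathcal R(F)\ge c_\kappa\,p/\log n$ for every design of full rank.*

*(b) For every continuous $F$ there is a distribution $G$ with $ch_F\le h_G\le Ch_F$ such that $\mathcal R(G)\ge cp$ for every $n$, $p$ and design of full rank.*

By part (a), under Assumption CR the default estimator is within a factor $C_\kappa\log^3n$ of the best estimator that knows $F$. By part (b), for any continuous $F$ it is within a factor $C\log^2n$ of minimax over the distributions with a comparable modulus. Both statements hold design by design.

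**Remark 3.** Under Assumption CR, the proof also bounds the squared Hellinger distance between $F$ and its shift by $t$ by $C_\kappa\{h(t)^2\log n+1/n\}$. For general results of this type on threshold tests, see Pensia, Jog and Loh (2024). If the density has a jump or a pole in the interior of its support, $h$ can be much smaller than the Hellinger distance, and Assumption CR fails.

The logarithms cost nothing in the regular case.

**Theorem 5.** *Let $F$ be fixed with finite Fisher information $\mathcal I$. If $\|\tilde\beta-\beta\|_X^2=O_P(p)$ as $n\to\infty$, then $\mathbb P(\hat\beta=\tilde\beta)\to1$. Hence $\hat\beta$ is asymptotically normal, or efficient, whenever such a $\tilde\beta$ is.*

**Proof.** The density at $x$ is the covariance of $\mathbf 1\{\epsilon\le x\}$ and $(f'/f)(\epsilon)$. So $f^2\le\mathcal IF(1-F)$, and $A\circ F$ has Lipschitz constant at most $\sqrt{\mathcal I}/2$. On the event of Theorem 1, (8) gives $\sigma\ge q_{k+1}-q_{k-1}\ge4/(J\sqrt{\mathcal I})$. Hence $\sigma^2r\ge pm/\mathcal I$ at every level.

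If $\|b-\beta\|_X^2\le pm/\mathcal I$, then

$$\sum_{i\in I}\big(|(x_i-\bar x)^\top(b-\beta)|-\sigma\big)_+\le\frac1\sigma\sum_iw_i\{(x_i-\bar x)^\top(b-\beta)\}^2\le\frac{\|b-\beta\|_X^2}\sigma\le\sigma r .$$

Adding (9) shows that $b\in\mathcal C_J$ at every level. Since $m\to\infty$, we have $\tilde\beta\in\mathcal C$ with probability tending to one. □

## 6 Robustness Considerations

In this section, we explain the role of $m$, which trades accuracy for robustness.

**Outlying responses.** Suppose no $p+1$ design points lie on a hyperplane and $n\ge Cpm$. Taking $t=1$ in (3), at least $p+1$ indices satisfy

$$|v_i-\bar v|\le\sup\{s:h(s)\le1\}<\infty .$$

On the event of Theorem 1, therefore, $\|\hat\beta-\beta\|$ is bounded in terms of the design and $F$ alone, however the $m$ outliers are placed. When $n\ge Cp\log n$, one may take $m$ of order $n/p$. The tolerated fraction then has the same order as the value $1-2^{-1/(p+1)}$ given by Dang *et al.* (2008) for their estimator. Ours is a high-probability statement about responses, not a deterministic breakdown point.

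**Outlying covariates.** Theorem 1 also covers corruption of the covariates of the same $m$ observations, provided the altered design is independent of the errors. One applies the theorem conditionally on the altered design.

## 7 Computation

In this section, we count the work. Every level has $J<\sqrt n$, so there are $O(\log n)$ levels and $O(\sqrt n)$ linear programs in Step 2. Step 4, the tie-breaking and the final projection are convex quadratic programs. The set $\mathcal C$ is described by $O(n\log n)$ linear inequalities in $b$ and auxiliary variables. Together with Lemma 1, this shows that for rational data $\mathcal C$ and the default $\hat\beta$ can be computed exactly in time polynomial in the input length. Simultaneous confidence limits for linear combinations of the slopes are then obtained by linear programming.

The constant $C_0$ supplied by the proof is very large. We have not tried to optimize it, and we make no claim about performance at moderate sample sizes.

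## 8 Appendix

In this section, we give the remaining proofs.

**Proof of Lemma 2.** We use $n\le e^m$, $m\lambda=1/(C_0J^2)$, and

$$\sum_lP_{il}^2=\ell_i,\qquad|P_{il}|\le\sqrt{\ell_i\lambda}. \tag{12}$$

(a) Let $M=\lceil e^{8m}\rceil$. For $t\in\{0,1/M,\dots,1\}$, put $\xi(t)=P\,(\mathbf 1\{U_l\le t\}-t)_l$. By Bernstein's inequality and (12),

$$|\xi_i(t)|\le\sqrt{34\,m\,t(1-t)\ell_i}+17m\sqrt{\ell_i\lambda}$$

for all $i$ and all these $t$, except with probability $2n(M+1)e^{-17m}\le e^{-6m}$. Except with probability $n^2/M\le e^{-6m}$, no two of the $U_i$ are within $1/M$ of each other.

Given any $t$ and $s$ as in (a), round $t$ away from $1/2$ to a grid point $t'$. Then $t'(1-t')\le t(1-t)$. The vectors $(s_l-t)_l$ and $(\mathbf 1\{U_l\le t'\}-t')_l$ differ in $\ell_1$ norm by at most $m+1+n/M\le3m$. By (12), $\xi=P\,(s_l-t)_l$ satisfies

$$|\xi_i|\le\sqrt{\ell_i/\lambda}\,\Big\{\sqrt{34\,m\lambda\,t(1-t)}+20m\lambda\Big\}\le\eta D(t)\sqrt{\ell_i/\lambda}$$

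for large $C_0$. Since $\sum(s_i-t)u_i=\xi^\top u$ for $u\in\mathcal V$, (a) follows.

(b) Fix $j$ and $g$. Put $\delta_i=\mathbf 1\{i\in G_j\}$, $\mathcal K=\{u\in\mathcal V:\Phi(u)\le r\}$ and

$$Z=\sup_{u\in\mathcal K}\Big|\sum_i(\delta_i-\Delta_j)g(u_i)\Big| .$$

Let $\zeta_i$ be independent random signs and let $q=6m$. The contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12) states that applying a 1-Lipschitz function vanishing at zero to each $t_i$ increases the $L^q$ norm of $\sup_t|\sum\zeta_it_i|$ by a factor of at most 2. Here $g$ is 2-Lipschitz and $\delta_ig(u_i)=g(\delta_iu_i)$. Symmetrization, contraction conditionally on the $\delta_i$, and (6) give

$$\|Z\|_{L^q}\le8\,\Big\|\sup_{u\in\mathcal K}\Big|\sum_i\zeta_i\delta_iu_i\Big|\Big\|_{L^q}\le16r\,\Big\|\max_{i:\ell_i>0}\sqrt{\lambda/\ell_i}\,|\xi_i|\Big\|_{L^q},$$

where now $\xi=P\,(\zeta_l\delta_l)_l$.

Bernstein's inequality and (12) give $\|\xi_i\|_{L^q}\le C(\sqrt{q\Delta_j\ell_i}+q\sqrt{\ell_i\lambda})$. Since $n^{1/q}\le e$ and $\Delta_j\ge1/(4J^2)$,

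$$\|Z\|_{L^q}\le Cr\big(\sqrt{m\lambda\Delta_j}+m\lambda\big)\le Cr\Delta_j/\sqrt{C_0}.$$

By Markov's inequality, $Z\le\eta r\Delta_j/2$ except with probability $e^{-6m}$, if $C_0$ is large.

For $u\in\mathcal K$, (12) and (6) give $|u_l|=|\sum_iP_{li}u_i|\le\lambda N(u)\le2\lambda r$. Deleting $O$ therefore costs at most $2m\lambda r\le8r\Delta_j/C_0\le\eta r\Delta_j/2$. This proves (b).

The total failure probability is at most $\sum_J(2+2J)e^{-6m}\le6\sqrt n\,e^{-6m}\le e^{-m}$. □

**Proof of Theorem 3.** We reveal to the estimator the component from which each error was drawn. Let $s_i$ be the value $\sigma_j$ of the component of $\epsilon_i$, and condition on the components. Put $\theta=(\alpha,\beta^\top)^\top$,

$$M=\sum_iz_iz_i^\top/s_i^2,\qquad V_{il}=(z_i-z_l)^\top M^{-1}(z_i-z_l).$$

Suppose $V_{il}>0$ and let $\delta=M^{-1}(z_i-z_l)/\sqrt{V_{il}}$. Then $\delta^\top M\delta=1$ and $(z_i-z_l)^\top\delta=\sqrt{V_{il}}$. The density $f_j$ of $F_j$ satisfies

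$$\int\Big(\sqrt{f_j(x-t)}-\sqrt{f_j(x)}\Big)^2dx\le\frac{t^2}{4\sigma_j^2}. \tag{13}$$

So the laws of the sample at $\theta$ and at $\theta+\delta$ are within $1/2$ in total variation. Consider the event that $(x_i-x_l)^\top T$ misses its true value by at least $\sqrt{V_{il}}/2$. Its probabilities at these two parameters sum to at least $1/2$. Averaged over $\theta$ in a cube that grows to $\mathbb R^{p+1}$, its probability therefore has lower limit at least $1/4$.

By Fatou's lemma and $\gamma(t/2)\ge\gamma(t)/4$, the supremum in the theorem is at least

$$\frac1{16n}\sum_{i<l}\mathbb E\,\gamma\big(\sqrt{V_{il}}\big). \tag{14}$$

Fix $l$, and put $y_i=x_i-x_l$ and $M_l=\sum_iy_iy_i^\top/s_i^2$. This matrix is nonsingular. In the formula $V_{il}=\sup_\theta\{(z_i-z_l)^\top\theta\}^2/\theta^\top M\theta$, restrict $\theta$ to $z_l^\top\theta=0$. This gives $V_{il}\ge y_i^\top M_l^{-1}y_i$.

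Let $M_l'$ be built in the same way from independent copies $s_i'$. Then

$$\min\big(1,V_{il}/s_i'^2\big)\ge y_i^\top(M_l+M_l')^{-1}y_i/s_i'^2 .$$

Summing over $i$ and using the exchangeability of $M_l$ and $M_l'$, we obtain

$$\sum_i\mathbb E\,\gamma\big(\sqrt{V_{il}}\big)\ge\mathbb E\operatorname{tr}\{(M_l+M_l')^{-1}M_l'\}=p/2 .$$

Summing over $l$ shows that (14) is at least $p/64$. □

By (13) and convexity, the squared $L^2$ distance between the root densities of the mixture and of its shift by $t$ is at most $2\gamma(t)$. Reduction to a half-line cannot increase this distance. Hence, in the setting of Theorem 3,

$$h_F(t)^2\le C\gamma(t). \tag{15}$$

**Proof of Theorem 4.** (a) Constants in this part may depend on $\kappa$. Use the variable $s=\log\{F/(1-F)\}$, whose derivative in $x$ is $R=f/\{F(1-F)\}$. Assumption CR gives $|d\log f/ds|\le\kappa$ and $|d\log R/ds|\le\kappa+1$. Also $dF=F(1-F)\,ds\asymp e^{-|s|}ds$.

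For $j\in\mathbb Z$, put $\chi_j(s)=\cos^2\{\pi(s-j)/2\}\mathbf 1\{|s-j|\le1\}$. These functions sum to one. So $F$ is the mixture of the densities $f_j=f\chi_j/\mu_j$, with $\mu_j=\int\chi_j\,dF\asymp e^{-|j|}$. Let $R_j$ be the value of $R$ at $s=j$. The function $\sqrt{f_j}$ is Lipschitz with compact support, and $\chi_j'^2\le\pi^2\chi_j$. The Fisher information of $f_j$ is therefore

$$\frac1{\mu_j}\int R^2\Big(\frac{d\log f}{ds}+\frac{\chi_j'}{\chi_j}\Big)^2\chi_j\,dF\le CR_j^2=:\sigma_j^{-2}.$$

The set where $j\le s\le j+1$ has length at least $c/R_j$. On it, $A\circ F$ has derivative $\frac12R\sqrt{F(1-F)}\ge cR_j\sqrt{\mu_j}$. Hence

$$\mu_j\min(1,t^2/\sigma_j^2)\le C\min\{h(t)^2,e^{-|j|}\}.$$

For every integer $K\ge1$ it follows that $\gamma(t)\le C\{Kh(t)^2+e^{-K}\}$. Theorem 3 gives $p/64\le C\{K\mathcal R(F)+ne^{-K}\}$. Take $K=\lceil\log(128Cn)\rceil$.

(b) As $F$ is continuous, $h(0+)=0$. Let $g$ be the least concave majorant of $h$ on $[0,\infty)$. Since $h(s)\le(1+s/t)h(t)$, we have $h\le g\le2h$. Thus $g$ is continuous and increases from $0$ to $\pi/2$.

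We use a standard discretization of concave functions. Choose $t_0$ with $g(t_0)=1$. Let $t_{j+1}$ be the largest $t>0$ with

$$g(t)\le g(t_j)/2,\qquad g(t)/t\ge2g(t_j)/t_j,$$

stopping if there is none. Put $g_j(t)=g(t_j)\min(1,t/t_j)$. We claim that

$$g(t)\le2\max_jg_j(t),\qquad\sum_jg_j(t)^2\le\tfrac83\,g(t)^2. \tag{16}$$

One of the two defining inequalities is an equality at $t_{j+1}$. Accordingly $g\le2g_{j+1}$ or $g\le2g_j$ on $[t_{j+1},t_j]$. Also $g\le2g_0$ beyond $t_0$. If the sequence stops at $j$, then $g\le2g_j$ on $[0,t_j]$; otherwise $t_j\to0$. This proves the first inequality. For the second, each $g_j$ is at most $g$. The squared terms with $t_j\le t$, and those with $t_j>t$, each decay geometrically with ratio at most $1/4$.

Let $\mu_j$ be proportional to $g(t_j)^2$; the normalizing sum lies in $[1,4/3]$. Let $G$ be the mixture, with weights $\mu_j$, of the densities $(2/t_j)\sin^2(\pi x/t_j)$ on $[0,t_j]$. These have Fisher information $4\pi^2/t_j^2$. By (16), the corresponding $\gamma$ is at most $Ch_F^2$, and (15) gives $h_G\le Ch_F$.

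Since $G(0)=0$ and $G(t_j)\ge\mu_j$, we have $h_G(t_j)\ge\sqrt{\mu_j}$. By (2) and (16), $h_G\ge ch_F$. Thus $\gamma\le Ch_G^2$, and Theorem 3 gives $\mathcal R(G)\ge cp$. □
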